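\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\opt}{\mbox{\sc opt}}
\newcommand{\bb}{\mathbf b}
\newcommand{\bi}{\mathbf b_{-i}}

\begin{document}

\title{A Telescoping Proof of the Revenue Bounds for Digital-Good Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg and Ventre studied how well a truthful lottery for a digital good can approximate the sum of the valuations, when bidders are risk-neutral and participate voluntarily. They proved tight ratios of $(2H-L)/H$ for valuations in $\{L,H\}$, of $d$ in the worst case over domains with $d$ values, and of $\ln H+1$ for valuations in $[1,H]$. Collusion-resistant lotteries achieve all three. We give a short, self-contained proof of these results for every number of bidders. Once each utility is divided by the valuation, the truthfulness constraints telescope, and a standard averaging step yields the lower bound. We need no characterization of truthful mechanisms, no reduction to posted prices and no theorem on linear inequalities. The same proof gives the exact ratio whenever the bidders share a compact domain of positive valuations.
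\end{abstract}

\section{Introduction}

A seller can produce any number of copies of a good for free. If she knew the buyers' valuations, she would collect their sum, \opt. She only knows a set $D$ that contains them, but she is allowed to sell lottery tickets, each of which delivers the good with a stated probability. What fraction of \opt\ can she guarantee?

Goldberg and Ventre~\cite{GV} answered this question for three kinds of domain. In each case they found that resistance to collusion costs no more than truthfulness. Most of their work goes into the lower bounds, and above all into the bound $d-\varepsilon$ for domains of size $d$. Here we ask how little is needed to prove these results.

\subsection{Model and preliminaries}

There are $n\geq1$ bidders, whose valuations and bids lie in a nonempty compact set $D\subset(0,\infty)$. A \emph{lottery} assigns to each bid vector $\bb\in D^n$ and each bidder $i$ a win probability $\lambda_i(\bb)\in[0,1]$ and a price $p_i(\bb)\geq0$. With valuation $v$, bidder $i$ has utility $v\lambda_i(\bb)-p_i(\bb)$. We write $\bi$ for the bids of the others. The lottery is \emph{truthful} if
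\begin{equation}\label{eq:truth}
v\lambda_i(v,\bi)-p_i(v,\bi)\ \geq\ v\lambda_i(b,\bi)-p_i(b,\bi)
\qquad\text{for all $i$, $\bi$ and $v,b\in D$.}
\end{equation}
As in~\cite{GV}, all lotteries must satisfy \emph{voluntary participation}: the left-hand side of~\eqref{eq:truth} is non-negative.

A lottery is \emph{collusion-resistant} if no set of bidders can raise its total utility by misreporting, whatever the others bid. It is \emph{anonymous} if every bidder's offer is the same function of his own bid. It is \emph{$r$-approximate} if $\sum_ip_i(\bb)\geq\opt(\bb)/r$ for all $\bb$, where $\opt(\bb)=\sum_ib_i$.

For example, on $D=\{1,2\}$ the seller may offer win probability $2/3$ at price $2/3$, and the good itself at price $4/3$. Each bidder then pays two thirds of his valuation, so this lottery is $3/2$-approximate.

\subsection{Our contribution}

For $0\leq x\leq\max D$, let $\lceil x\rceil_D$ be the least element of $D$ that is at least $x$, and put
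\[
\rho(D)=\int_0^{\max D}\frac{dx}{\lceil x\rceil_D}.
\]
Thus $\rho([1,H])=1+\ln H$, while for a finite domain with elements $B_1<\dots<B_d$,
\begin{equation}\label{eq:rho}
\rho(D)=1+\sum_{t=1}^{d-1}\frac{B_{t+1}-B_t}{B_{t+1}}=d-\sum_{t=1}^{d-1}\frac{B_t}{B_{t+1}}.
\end{equation}
We prove that, for every $n$, the best ratio is $\rho(D)$ both for truthful and for collusion-resistant lotteries. Table~\ref{table} lists the six bounds of~\cite{GV}, all of which follow.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Domain & Upper bound & Lower bound & Theorems of~\cite{GV}\\
\hline
$\{L,H\}$ & $\frac{2H-L}{H}$ (Thm~\ref{thm:ub}) & $\frac{2H-L}{H}$ (Thm~\ref{thm:finite}) & 3 and 4\\
\hline
$d$ values & $d$ (Thm~\ref{thm:ub}) & $d-\varepsilon$ for suitable values (Cor.~\ref{cor:d}) & 5 and 6\\
\hline
$[1,H]$ & $\ln H+1$ (Thm~\ref{thm:ub}) & $\ln H+1$ (Thm~\ref{thm:compact}) & 2 and 11\\
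\hline
\end{tabular}
\caption{The upper bounds are attained by anonymous collusion-resistant lotteries. The lower bounds hold for all truthful lotteries and every number of bidders.\label{table}}
\end{table}

The earlier proofs that we know of have two stages. The first analyzes the structure of a truthful mechanism: it bounds the payments in terms of the win probabilities, or it replaces the mechanism by a random posted price. The second averages over bid vectors. Our contribution is to replace the first stage by a single inequality. Divide a bidder's utility by his valuation. The result lies between $0$ and $1$, and truthfulness says that from one valuation to the next it grows by at least a fixed multiple of the price. Hence a weighted sum of the prices is at most $1$. The argument never solves for the payments, and it does not even use the monotonicity of the win probabilities.

The second stage takes two sentences. It is not new, and neither are its weights or the constant~\eqref{eq:rho}.

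\paragraph{Roadmap.} Section~\ref{sec:related} compares our proof with earlier ones. Section~\ref{sec:ub} gives the upper bound. Section~\ref{sec:finite} contains the main argument, the lower bound for finite domains, and Section~\ref{sec:compact} deduces the lower bound for all other domains. Section~\ref{sec:all}, which is not part of the proof, shows that the averaging cannot leave out any bid vector.

\subsection{Related works}\label{sec:related}

For finite domains, Goldberg and Ventre~\cite{GV} unroll the truthfulness constraints to obtain a system of $d^n$ inequalities in the win probabilities. They refute it with Carver's theorem, using a layered graph when $d=2$, and error estimates and a multinomial identity in general. Their multipliers have product form, and for $d=2$ they are proportional to the probabilities that we use. For $[1,H]$ they argue separately. They convert lotteries into universally truthful auctions (see also Mehta and Vazirani~\cite{MV}) and then draw the bids independently from the equal-revenue distribution. That averaging method is due to Goldberg, Hartline, Karlin, Saks and Wright~\cite{GHKSW}, and we use its discrete version.

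The shortest earlier route that we know of combines this conversion with the necessity half of a theorem of Chen, Gravin and Lu~\cite[Theorem~3]{CGL}, which is the work closest to ours. On geometric grids they have our weights, our inequality~\eqref{eq:budget} and the same averaging. They obtain the inequality for an auction that is already given as a random price for each bidder. To apply their argument to a lottery, one must first prove monotonicity, build a price distribution on the grid, and check that it collects at least the original payments. An exchange of summations then gives~\eqref{eq:budget}. Line~\eqref{eq:step} below replaces these four steps.

One could instead use Myerson's virtual values~\cite{M}, in the discrete form that Cai, Devanur and Weinberg~\cite{CDW} prove by duality. For the equal-revenue distribution, that proof combines the same adjacent constraints as ours. After division by the valuations the combination is a plain telescoping sum, so virtual values need not be introduced.

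The constant~\eqref{eq:rho} is known in revenue management. It is the tight ratio for online booking (Ball and Queyranne~\cite{BQ}) and for randomized pricing (Eren and Maglaras~\cite{EM}); see the account in~\cite[Section~3]{MST}. For independent, identically distributed values in an interval, Anunrojwong~\cite{A} recently solved the multi-unit problem by a saddle-point argument. He notes that with unlimited supply the seller gains nothing by making a price depend on the other bids.

\section{An optimal collusion-resistant lottery}\label{sec:ub}

We charge each bidder a fixed fraction of his bid. On $[1,H]$ the lottery below is that of~\cite{GV}, where the idea is credited to Briest. On a finite domain it is the random price of~\cite{EM}, read as a lottery.

\begin{theorem}\label{thm:ub}
For every nonempty compact $D\subset(0,\infty)$ and every $n$, there is an anonymous collusion-resistant lottery that is $\rho(D)$-approximate.
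\end{theorem}

\begin{proof}
Write $\rho=\rho(D)$. To a bidder who bids $b$, offer
\[
\lambda(b)=\frac1\rho\int_0^b\frac{dx}{\lceil x\rceil_D}\in[0,1]
\qquad\text{at price}\qquad p(b)=\frac b\rho.
\]
The revenue is $\opt(\bb)/\rho$. With valuation $v\in D$, the bidder's utility is
\[
\frac1\rho\int_0^b\Bigl(\frac{v}{\lceil x\rceil_D}-1\Bigr)dx.
\]
The integrand is non-negative for $x\leq v$ and negative for $x>v$. So the utility is largest at $b=v$, where it is non-negative. Since each utility depends only on the bidder's own bid, truthful bids also maximize the total utility of any coalition.
\end{proof}

By~\eqref{eq:rho}, $\rho(\{L,H\})=(2H-L)/H$ for $L<H$, and $\rho(D)\leq d$ when $|D|=d$. Together with $\rho([1,H])=\ln H+1$, this gives the three upper bounds in Table~\ref{table}.

\section{The lower bound for finite domains}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Let $D=\{B_1,\dots,B_d\}$ with $0<B_1<\dots<B_d$. For every $n$ and every truthful lottery on $D$, there is a bid vector $\bb$ on which the revenue is at most $\opt(\bb)/\rho(D)$.
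\end{theorem}

\begin{proof}
Put $w_t=1/B_t-1/B_{t+1}>0$, where $1/B_{d+1}$ stands for $0$. By~\eqref{eq:rho}, $\sum_{t=1}^dw_tB_t=\rho(D)$.

Fix $i$ and $\bi$, and let $\ell_t$ and $\pi_t$ be the win probability and the price when $i$ bids $B_t$. Put $s_t=\ell_t-\pi_t/B_t$ for $t\leq d$, and $s_{d+1}=1$. Then
\begin{equation}\label{eq:step}
s_{t+1}\ \geq\ \ell_t-\frac{\pi_t}{B_{t+1}}\ =\ s_t+w_t\pi_t\qquad(1\leq t\leq d).
\end{equation}
For $t<d$ the inequality is~\eqref{eq:truth} with $v=B_{t+1}$ and $b=B_t$, divided by $v$. For $t=d$ it says that $\ell_d\leq1$. We sum over $t$ and use voluntary participation, $s_1\geq0$, to get
\begin{equation}\label{eq:budget}
\sum_{t=1}^dw_t\pi_t\ \leq\ 1\ =\ \sum_{t=1}^dw_t\frac{B_t}{\rho(D)}.
\end{equation}

If the bids are drawn independently, each equal to $B_t$ with probability proportional to $w_t$, then~\eqref{eq:budget} says that $p_i(\bb)-b_i/\rho(D)$ has non-positive expectation given any $\bi$. Hence $\sum_ip_i(\bb)-\opt(\bb)/\rho(D)$ has non-positive expectation, and so it is non-positive for some $\bb$.
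\end{proof}

For $d=2$ this is the lower bound $(2H-L)/H$. The main lower bound of~\cite{GV} follows by spacing the values widely.

\begin{corollary}\label{cor:d}
For every $d\geq1$ and $\varepsilon>0$ there is a domain of $d$ positive values on which, whatever the number of bidders, no truthful lottery is $r$-approximate with $r\leq d-\varepsilon$.
\end{corollary}

\begin{proof}
Take $B_t=K^t$ with $K=1+d/\varepsilon$. Then $\rho(D)=d-(d-1)/K>d-\varepsilon$.
\end{proof}

\section{The case of infinite domains}\label{sec:compact}

A lottery stays truthful and $r$-approximate when the domain is restricted to a subset. It is therefore enough to choose a fine grid.

\begin{theorem}\label{thm:compact}
For every nonempty compact $D\subset(0,\infty)$ and every $n$, an $r$-approximate truthful lottery on $D$ has $r\geq\rho(D)$. In particular, $r\geq\ln H+1$ when $D=[1,H]$.
\end{theorem}

\begin{proof}
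Let $\delta>0$. Finitely many of the intervals $[(1+\delta)^k,(1+\delta)^{k+1}]$, $k\in\mathbb Z$, meet $D$. Let $F$ consist of the largest element of $D$ in each of them. Then $\max F=\max D$ and $\lceil x\rceil_F\leq(1+\delta)\lceil x\rceil_D$. Theorem~\ref{thm:finite}, applied to $F$, gives $r\geq\rho(F)\geq\rho(D)/(1+\delta)$. Now let $\delta\to0$.
\end{proof}

This completes the proof of every entry of Table~\ref{table}. The lottery was only evaluated on finite sets, so no measurability assumption on it is needed.

\section{Every bid vector is needed}\label{sec:all}

One might hope to shorten the proof of Theorem~\ref{thm:finite} further by testing the revenue on a few fixed bid vectors. This is not possible: the exact bound fails as soon as one vector is left out.

\begin{proposition}\label{prop:all}
Let $D\subset(0,\infty)$ be finite and let $\bb^*\in D^n$. There is a truthful lottery whose revenue exceeds $\opt(\bb)/\rho(D)$ on every $\bb\neq\bb^*$.
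\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sec:finite} and set $\mu(B_t)=w_t/\sum_kw_k$. Let $z_j=1/\mu(b_j^*)$ if $b_j=b_j^*$, and $z_j=0$ otherwise. For $\delta>0$, define
\[
p_i(\bb)=\frac{b_i}{\rho(D)}+\delta(1-z_i)\prod_{j<i}z_j.
\]
These prices sum to $\opt(\bb)/\rho(D)+\delta(1-\prod_jz_j)$, and the product vanishes for $\bb\neq\bb^*$.

It remains to supply win probabilities. Given $i$ and $\bi$, write $\pi_t=p_i(B_t,\bi)$ and $\pi_0=0$. Choose $\delta$ so small that $\pi_0<\pi_1<\dots<\pi_d$ for each of the finitely many pairs $(i,\bi)$, and put
\[
\lambda_i(B_t,\bi)=\sum_{k=1}^t\frac{\pi_k-\pi_{k-1}}{B_k}.
\]
These numbers are positive and increase with $t$. The last one is $\sum_tw_t\pi_t$, which equals $1$ because $1-z_i$ has mean zero under $\mu$. A bidder with valuation $v$ who bids $B_t$ has utility $\sum_{k\leq t}(\pi_k-\pi_{k-1})(v/B_k-1)$. The $k$-th term is non-negative exactly when $B_k\leq v$, which gives truthfulness and voluntary participation.
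\end{proof}

\section{Conclusions}

The three lower bounds of Goldberg and Ventre all come from summing~\eqref{eq:step}. On a finite domain, the proof uses only three facts: the lowest type has non-negative utility, no type gains by bidding the next value down, and the highest type wins with probability at most $1$. The bound therefore holds for every mechanism with these properties. The lottery of Theorem~\ref{thm:ub} meets all three with equality while ignoring the other bids. This explains why collusion-resistant lotteries approximate \opt\ as well as truthful ones.

\end{document}
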